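# Spurious Interactions in Rules Extracted from Tree Ensembles: Structural and Statistical Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules extracted from a tree ensemble are often read as statements about which features interact. Liu, Mazumder, and Radchenko (2025) extract $K$ rules of depth at most $D$, prove an oracle inequality with remainder $\sigma^2KD\log(enp)/n$, and suggest using the rules to detect interactions. We determine what it costs to turn this suggestion into a guarantee, for Gaussian regression on designs with independent features.

On some such designs there is a sum of $K$ rules at which every estimator that uniformly bounds the probability of a false interaction by $\delta\le1/20$ has error at least of order $\sigma^2K\binom{D}{\lfloor D/2\rfloor}\log(K2^D/\delta)/n$. For known $\sigma$, we give a procedure that provides this control at an additional error of the same order, using up to $K2^D$ rules.

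We also characterize the costs $a(d)$, charged for a rule of depth $d$, under which false interactions never improve the best fit within a budget. For binary features and ensembles closed under deleting conditions, the smallest such costs are $1,2,7,35,226,\ldots$, which grow roughly as $d!/(\log2)^d$. This growth rate remains necessary when all rules are available.

## 1 Introduction

Tree ensembles predict well, but they contain too many rules to read. Liu, Mazumder, and Radchenko (2025), henceforth LMR, extract a small model by least squares over the nodes of the ensemble. Each node carries an attribute, such as one or its depth, and the selected attributes must fit within a budget. LMR prove that the extracted model competes with the best feasible model. In their Appendix A.2.2 they also propose reading the extracted rules as interactions.

A small example shows the difficulty with this reading. Take 60 independent binary features, each equal to one with probability $u=0.02$, and let $f^*(\mathbf x)=\sum_jx_j$. No two features interact, and ten rules of depth one explain $1/6$ of the variance. Now divide the features into ten groups of six and use the rules "every feature in this group is zero." These ten rules explain the fraction
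$$\frac{6u(1-u)^5}{1-(1-u)^6}\approx\mathbf{0.95}.$$
Each of them displays a six-way interaction that does not exist.

**Motivation:** There are two natural remedies. One could charge more for depth, or one could test the interactions before reporting them. We ask how much must be charged, and how much of the oracle inequality survives testing. Our results assume independent features. Our contributions are as follows.

- For binary features and ensembles closed under deleting conditions, we characterize the attributes under which false interactions never improve the best feasible fit. All three schemes of LMR fail once depth three is allowed (§3.1).
- Under these schemes, false interactions can explain almost all of the signal, while models of the same cost without them explain a fraction exponentially small in the depth. Factorial attributes are necessary even if every rule is available (§3.2).
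- We show that the remainder in the oracle inequality must become exponential in $D$ for any estimator that controls false interactions. For known noise level we give a matching upper bound, including the logarithmic factor (§4).

### 1.1 Preliminaries and Related Work

**Rule Extraction:** Let $y_i=f^*(\mathbf x_i)+\epsilon_i$ for $i\le n$, with deterministic $\mathbf x_i\in\mathbb R^p$ and independent $N(0,\sigma^2)$ errors. Write $\|f\|_n^2=\sum_if(\mathbf x_i)^2/n$. Let $\mathcal C(K)$ contain the linear combinations of at most $K$ nodes of an ensemble of depth $D$, with no two nested nodes taken from one tree. Without a ridge penalty, Theorem 1 of LMR states that least squares over $\mathcal C(K)$ satisfies
$$\|\widehat f-f^*\|_n^2\lesssim\inf_{g\in\mathcal C(K)}\|g-f^*\|_n^2+\frac{\sigma^2}{n}\big\{KD\log(enp)+\log(1/\delta)\big\}\tag{1}$$
with probability at least $1-\delta$. The ensemble may depend on the data, and $\lesssim$ hides a universal constant. Lyu et al. (2026) give algorithms for general rule costs. Existing lower bounds for trees, such as those of Tan et al. (2022) and Xu et al. (2026), concern prediction alone.

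**Interaction Detection:** Friedman and Popescu (2008) observe that rule ensembles can display false interactions, and they propose heuristic corrections. Du and Linero (2019) address the same problem for Bayesian ensembles. Lengerich et al. (2020) show that a conjunction mixes effects of different orders, and they separate these effects by the functional ANOVA decomposition. We use this observation throughout.

The closest positive result is due to Behr et al. (2022), who recover interactions consistently from a random forest. They assume that $f^*$ is a sum of rules on disjoint sets of independent features, with boundedly many relevant features and coefficients bounded away from zero.

**Our Approach:** We make no assumption on signal strength, and we track the dependence on depth. Yang (2005) shows that consistent model selection is incompatible with minimax-rate prediction. Our statistical result is in the same spirit, but it holds at a fixed error level and gives the order of the loss. We are not aware of earlier bounds of this kind for rule models, or of an earlier characterization of the attributes.

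## 2 Framework

**Notation:** A *product design* is one whose empirical distribution is the product of its marginals. We identify functions with their values on the design. The *prevalence* of a binary feature is its mean, and $[d]=\{1,\ldots,d\}$.

Let $E_j$ average over feature $j$, and put
$$\Delta_S=\prod_{j\in S}(\mathrm{Id}-E_j),\qquad f_S=\Delta_S\prod_{j\notin S}E_jf.$$
The components $f_S$ are orthogonal and sum to $f$ (Hoeffding, 1948). Moreover, $\Delta_Tf=\sum_{S\supseteq T}f_S$.

### 2.1 Formulation

A *path* is the sequence of conditions leading from a root to a node. Its *rule* is the indicator that these conditions hold, and its *depth* is their number. A binary feature occurs at most once on a path. A *model* consists of an intercept and a list of rules with real coefficients.

**Spurious Rules:** A nonempty set $S$ of features is *absent* if $\Delta_Sf^*=0$. Equivalently, $f^*$ is a sum of functions that each omit some feature of $S$, which is the notion used by Friedman and Popescu (2008). A rule is *spurious* if its feature set is absent.

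We use three elementary facts.

- **(F1)** Every superset of an absent set is absent.
- **(F2)** A rule has nonzero components only on subsets of its feature set.
- **(F3)** Applying $E_j$ to a rule deletes its conditions on feature $j$ and multiplies it by a constant.

Our examples use the rule $R_B=\prod_{j\in B}(1-x_j)$ on $d=|B|$ binary features of prevalence $u$. For $S\subseteq B$,
$$(R_B)_S=(1-u)^{d-|S|}\prod_{j\in S}(u-x_j),\tag{2}$$
$$\|(R_B)_S\|_n^2=u^{|S|}(1-u)^{2d-|S|},\qquad\|\Delta_SR_B\|_n^2=u^{|S|}(1-u)^d.\tag{3}$$

**Attributes:** A rule of depth $d$ costs $a(d)>0$, and the intercept is free. An *oracle model* minimizes the error $\|g-f^*\|_n^2$ over models from the ensemble with total cost at most $K$. Rule-weighting in LMR is $a(d)=1$. On binary features, their depth-weighting and feature-weighting are both $a(d)=d$.

**Hereditary Ensembles:** An ensemble may force spurious rules simply by lacking shorter ones. To exclude this, call an ensemble of depth at most $D$ *hereditary* if every subsequence of a path is again a path and each tree occurs in $D$ copies. The copies make the nesting constraint irrelevant, because nodes of equal depth are never nested. Every ensemble can be enlarged to a hereditary one, and (1) still applies. The *complete* ensemble is the hereditary ensemble containing all paths of depth at most $D$.

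## 3 Node Attributes

In this section we ask when a budget is enough to remove the incentive for spurious rules. The proofs are in Appendix A.

### 3.1 Exact Characterization

**Theorem 1.** *Fix $D$ and the attributes $a(1),\ldots,a(D)$. The following are equivalent.*

1. *For every product design with binary features, every hereditary ensemble of depth at most $D$, every $f^*$ and every budget, some oracle model has no spurious rule.*
2. *For $2\le d\le D$,*
$$a(d)\ \ge\ a(d-1)+\sum_{j=1}^{d-1}\binom{d-1}{j-1}a(j).\tag{4}$$

*If (4) fails, forbidding spurious rules can multiply the oracle error by an arbitrarily large factor.*

The smallest solution with $a(1)=1$, denoted $a^\star$, has equality in (4).

| Depth $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Rule-weighting | 1 | 1 | 1 | 1 | 1 | 1 |
| Depth- and feature-weighting | 1 | 2 | 3 | 4 | 5 | 6 |
| $a^\star(d)$ | 1 | 2 | 7 | 35 | 226 | 1787 |

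The series $F(t)=1+\sum_{d\ge1}a^\star(d)t^d/d!$ satisfies $2F'=F+e^tF'$, so $F(t)=\sqrt{e^t/(2-e^t)}$. Its dominant singularity is at $\log2$, which gives
$$a^\star(d)\sim\frac{d!}{(\log2)^d\sqrt{\pi d\log2}}.$$

### 3.2 Larger Ensembles

The next result shows that the effect can be large on the scale of explained variance, and that no enlargement of the ensemble removes it. For $f^*$ of mean zero, write $R^2(g)=1-\|g-f^*\|_n^2/\|f^*\|_n^2$.

**Theorem 2.** *For all $1\le r<d$ and $\eta>0$, there are a product design with binary features, a function $f^*$ of mean zero and an integer $N$ with the following properties.*

1. *Some model made of $N$ spurious rules of depth $d$ has $R^2\ge1-\eta$.*
2. *For any attributes, every model of cost at most $Na(d)$ without spurious rules has*
$$R^2\le\frac{a(d)}{\binom dr\,a(r)}.$$

For the three schemes of LMR and $r=\lceil d/2\rceil$, the last bound is at most $2/\binom dr$. At depth six, the comparison is between $R^2$ arbitrarily close to one and $R^2\le0.1$.

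Taking $r=d-1$ shows that $a(d)\ge d\,a(d-1)$ is necessary for complete ensembles. In fact, the growth rate of $a^\star$ is necessary, even if we tolerate a constant factor as in (1).

**Theorem 3.** *Let $a(1),a(2),\ldots$ be attributes and let $C\ge1$. Suppose that for every product design with binary features, every complete ensemble, every $f^*$ and every budget, some feasible model without spurious rules has at most $C$ times the oracle error. Then*
$$\liminf_{d\to\infty}\big(a(d)/d!\big)^{1/d}\ge1/\log2 .$$

By Theorem 1, the sequence $a^\star$ attains this bound with $C=1$.

### 3.3 Finite Samples

Slightly larger attributes also work with noisy data. The next result concerns the penalized form of the LMR problem, without the ridge term. The features need not be binary.

**Proposition 1.** *Consider a product design and a hereditary ensemble of depth at most $D$, which may depend on the data. Let $\delta\in(0,1)$, and suppose that*
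$$a(d)\ge d+\sum_{j=1}^{d-1}\binom dja(j)\quad(1\le d\le D),\qquad\lambda\ge2\sigma^2\log(12np/\delta).$$
*With probability at least $1-\delta$, no minimizer of $\frac n2\|\mathbf y-g\|_n^2+\lambda\,\mathrm{cost}(g)$ contains a spurious rule.*

The smallest such attributes are $1,4,18,104,\ldots$. Their exponential generating function is $te^t/(2-e^t)$, so they are asymptotic to $d!/(\log2)^d$.

## 4 Statistical Theory

We now allow arbitrary estimators. The proofs are in Appendix B.

**Notation.** An estimator may be randomized, and it may return any number of rules of any depth, whether or not they belong to an ensemble. We call it *$\delta$-faithful* if, for every $f^*$, it returns a spurious rule with probability at most $\delta$.

**Results.** Our main lower bound holds at a single regression function.

**Theorem 4.** *Let $K,D\ge1$, $0<u\le1/2$ and $0<\delta\le1/20$. Consider a product design that includes $KD$ binary features of prevalence $u$. There is a linear combination $f^*$ of $K$ rules of depth $D$ at which every $\delta$-faithful estimator satisfies*
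$$\|\widehat f-f^*\|_n^2\ \gtrsim\ \frac{\sigma^2}{n}\cdot\frac{K(2-u)^D}{\sqrt D}\,\log\frac{K2^D}{\delta}$$
*with probability at least $1/2$. If also $u\le1/D$, the right side is of order*
$$\rho:=\frac{\sigma^2}{n}\,K\binom D{\lfloor D/2\rfloor}\log\frac{K2^D}{\delta}.$$

If the ensemble contains these $K$ rules, the oracle term in (1) vanishes. A faithful estimator therefore needs a remainder exponential in $D$, however large a constant multiplies the oracle term. This holds even on the balanced factorial design, where the base in the bound is $3/2$.

**Remark 1.** The exponential factor does not come from a multiplicity correction. Suppose only that each fixed absent set is contained in the feature set of a returned rule with probability at most $\delta$. The same proof gives the same bound, with $\log(1/\delta)$ as the logarithmic factor.

For the upper bound, we partition the subsets of each extracted feature set into chains under inclusion and test along each chain. The subsets of a $D$-element set can be partitioned into $\binom D{\lfloor D/2\rfloor}$ chains (de Bruijn et al., 1951). The first step below is data fission (Leiner et al., 2021).

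**Algorithm 1: Testing Along Chains.**

1. Draw $\boldsymbol\xi\sim N(0,\sigma^2I_n)$, and set $\mathbf y'=\mathbf y+\boldsymbol\xi$ and $\mathbf y''=\mathbf y-\boldsymbol\xi$.
2. Using only $\mathbf y'$, build an ensemble and extract a model $\widehat g$ with at most $K$ rules of depth at most $D$.
3. Let $\mathcal F$ contain the nonempty subsets of the feature sets of these rules. Partition $\mathcal F$ into at most $K\binom D{\lfloor D/2\rfloor}$ chains, by treating each rule separately and removing duplicates.
4. For $T\in\mathcal F$, let $h_T$ be the sum of $\widehat g_S$ over the sets $S\supseteq T$ in the chain of $T$. *Certify* $T$ if $\langle\mathbf y'',h_T\rangle_n>\tau\|h_T\|_n$, where $\tau=2\sigma\sqrt{\log(K2^{D+1}/\delta)/n}$.
5. Return the sum $\widehat f$ of $\widehat g_\emptyset$ and all components $\widehat g_S$ for which $S\ne\emptyset$ lies in a certified set. Expand it into rules by (F3).

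**Theorem 5.** *On every product design, Algorithm 1 returns at most $K2^D$ rules. For every $f^*$ and $\delta\in(0,1)$, with probability at least $1-\delta$, none of them is spurious and*
$$\|\widehat f-f^*\|_n^2\le\|\widehat g-f^*\|_n^2+\frac{16\sigma^2}{n}K\binom D{\lfloor D/2\rfloor}\log\frac{K2^{D+1}}\delta .$$

Taking $\widehat g$ to be the LMR estimator gives a $\delta$-faithful estimator. With probability at least $1-2\delta$, it satisfies (1) for the ensemble of step 2, with $\rho$ added to the remainder.

On binary features there are only $2p$ conditions, so the counting argument in Lemma 1 of LMR gives $\log(ep)$ in place of $\log(enp)$. For $p=KD$ the whole remainder is then of order $\rho$. Thus Theorems 4 and 5 match up to universal constants when $u\le1/D$. We do not claim that the base $2-u$ is optimal at every fixed prevalence.

**Random Designs.** An exact product design requires $n$ to be exponential in $p$. The obstruction persists under independent sampling, with one rule of unit height. Here $\|\cdot\|$ is the population $L_2$ norm, and absence refers to the population.

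**Proposition 2.** *Let $p\ge D\ge2$, $1\le r\le D$, $n\le D^r$ and $\sigma=1$. Let all $x_{ij}$ be independent Bernoulli$(1/D)$ variables. Suppose that an estimator is $1/20$-faithful over the regression functions bounded by two. At $f^*=R_{[D]}$, it satisfies $\|\widehat f-f^*\|^2\ge r^{-r}/48$ with probability at least $1/2$.*

For fixed $r\ge2$ and $p=D=\lceil n^{1/r}\rceil$, no faithful estimator is consistent, although $D\log(enp)/n$ tends to zero at a polynomial rate.

## Appendix A: Proofs of the Results in Section 3

### A.1 Proof of Theorem 1

**Sufficiency.** Assume (4), which implies that $a$ is increasing. Let $g$ be an oracle model with a spurious rule. Among the feature sets of its spurious rules, choose $S$ of the largest size $d$. Let $G$ be the sum of the terms of $g$ with feature set $S$. By (F1) and (F2), $g_S=G_S$. Since $f^*_S=0$,
$$\|g-G_S-f^*\|_n^2=\|g-f^*\|_n^2-\|G_S\|_n^2.\tag{5}$$
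We replace $G$ by rules on proper subsets of $S$, without increasing the cost or the error. Finitely many such steps remove all spurious rules.

Write one rule of $G$ as a product of conditions $I_1\cdots I_d$ in path order. The products $I_U=\prod_{j\in U}I_j$, for $U\subseteq[d]$, are available in the ensemble. They form a basis for the functions of the features in $S$.

*Case 1: $d=1$, or $G$ has at least two rules.* The function $G-G_S$ has no component on $S$, so it lies in the span of the $I_U$ with $U\neq[d]$. For $d=1$ it is a constant and costs nothing. For $d\ge2$ its cost is at most
$$\sum_{j=1}^{d-1}\binom dja(j)=\sum_{j=1}^{d-1}\binom{d-1}{j-1}a(j)+\Big[a(d-1)+\sum_{j=1}^{d-2}\binom{d-1}ja(j)\Big]\le2a(d).$$
Here we used $a(j)\le a(j+1)$ inside the bracket and applied (4) to both parts. By (5), replacing $G$ with $G-G_S$ does not increase the error.

*Case 2: $d\ge2$ and $G=\beta I_{[d]}$.* We fix the last condition at a random value, as in an anchored decomposition (Kuo et al., 2010). Let $m_j$ be the mean of $I_j$ and put $W=\beta\prod_{j<d}(I_j-m_j)$, so that $G_S=(I_d-m_d)W$. For $z\in\{0,1\}$, define
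$$G^z=G-(I_d-z)W=G-G_S+(z-m_d)W.$$
If $z$ is Bernoulli$(m_d)$, the last term has mean zero and expected squared norm $m_d(1-m_d)\|W\|_n^2=\|G_S\|_n^2$. By (5), replacing $G$ with $G^z$ leaves the expected error unchanged. Some value of $z$ therefore does not increase the error.

To bound the cost, write
$$G^z=z\beta I_{[d-1]}+(I_d-z)(\beta I_{[d-1]}-W).$$
The last factor lies in the span of the $I_U$ with $U\subsetneq[d-1]$. Up to sign, $(I_d-z)I_U$ is the rule of a subsequence of our path or of the sibling of that node, and it has depth $|U|+1$. The cost of $G^z$ is therefore at most the right side of (4), which is at most $a(d)$.

**Necessity.** Suppose that (4) fails at $d$. Take $d$ binary features of rational prevalence $u\le1/2$, and put $I_j=1-x_j$. Let the paths be all sequences of conditions with increasing feature indices in which every condition, except possibly the last, has the form $x_j=0$. These paths define a hereditary ensemble. Set $K=a(d)$ and
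$$f^*=I_{[d]}-\prod_{j=1}^d(I_j-1)=-\sum_{U\subsetneq[d]}(-1)^{d-|U|}I_U.$$
The set $[d]$ is absent. The feasible model $I_{[d]}$ differs from $f^*$ only at $\mathbf 1=(1,\ldots,1)$, and its error is $u^d$.

A model without spurious rules has only rules of depth below $d$. Suppose that such a model equals $f^*$. A rule with feature set $V$ is either $I_V$ or $I_{V\setminus\{\max V\}}-I_V$. If $d\in U\subsetneq[d]$, or if $U=[d-1]$, only a rule with feature set $U$ can therefore supply the nonzero coefficient of $I_U$. The cost is thus at least the right side of (4), which exceeds $K$.

Consequently, the feasible models of depth below $d$ form a finite union of subspaces that misses $f^*$. Neither this union nor $f^*$ depends on $u$. On multilinear polynomials of degree below $d$, the quantity $\max_{\mathbf x\ne\mathbf1}|\cdot|$ is a norm. Hence there is $c>0$, independent of $u$, such that every model in the union differs from $f^*$ by at least $c$ at some $\mathbf x\neq\mathbf1$. Its error is at least $c^2u^{d-1}/2$. The ratio of this bound to $u^d$ diverges as $u\to0$. ∎

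### A.2 Proof of Theorem 2

We cancel the low-order components using two cosets of a Reed–Solomon code (Reed and Solomon, 1960). Choose a prime $q\ge d$. Index binary features of rational prevalence $u$ by $[d]\times\mathbb F_q$. For $c\in\{0,1\}$, let $\mathcal P_c$ contain the polynomials over $\mathbb F_q$ of degree at most $r-1$ whose coefficient of degree $r-1$ equals $c$. Put $B_P=\{(j,P(j)):j\in[d]\}$ and
$$g=\sum_{P\in\mathcal P_0}R_{B_P}-\sum_{P\in\mathcal P_1}R_{B_P},\qquad f^*=\sum_{|S|=r}g_S,\qquad N=2q^{r-1}.$$

By interpolation, a set of fewer than $r$ features lies in equally many sets $B_P$ from the two families. Its component in $g$ vanishes by (2). A set of at least $r$ features lies in at most one $B_P$. Thus, by (3), $f^*$ has exactly $N\binom dr$ nonzero components, each of squared norm $u^r(1-u)^{2d-r}$, and
$$\|g-f^*\|_n^2\le N2^du^{r+1}.$$
For small $u$ we obtain $R^2(g)\ge1-\eta$. Every set of more than $r$ features is absent, so all rules of $g$ are spurious.

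A rule that is not spurious has depth at most $r$. By (F2), it contributes to a component of order $r$ only if it has depth $r$, and then to just one. A model of cost at most $Na(d)$ without spurious rules therefore reaches at most $Na(d)/a(r)$ components of $f^*$. Each remaining component adds its full squared norm to the error. ∎

### A.3 Proof of Theorem 3

Theorem 2, with $r=d-1$ and $\eta\to0$, gives $a(d)\ge d\,a(d-1)$. Hence $b(d)=a(d)/d!$ is nondecreasing. Fix $k$, and for $d>k$ put
$$\Sigma(d)=\sum_{i=1}^k\binom di a(d-i)=d!\sum_{i=1}^k\frac{b(d-i)}{i!}\le2d\,a(d-1).\tag{6}$$
In particular, $a(d)\ge\Sigma(d)/2$.

We show that if $0<\theta\le1$ and $a(d)\ge\theta\Sigma(d)$ for all large $d$, then
$$a(d)\ge\Big(\frac{1+\theta}2-o(1)\Big)\Sigma(d).\tag{7}$$

**The example.** Use the uniform design, coded as $\mathbf z\in\{-1,1\}^d$. Take $K=a(d)$ and
$$f^*=\prod_j(1+z_j)-\prod_jz_j.$$
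One rule has error one, and $[d]$ is absent. By assumption, some model $g$ of depth below $d$ and cost at most $a(d)$ has error at most $C$.

Say that a rule has *type* $T$ if $T$ is the set of features it omits. Let $n_T$ count the rules of type $T$ in $g$, so that $n_\emptyset=0$. A term of type $T$ has the form $c\prod_{j\notin T}(z_j\pm1)$. Its coefficient on the monomial $\prod_{j\notin U}z_j$ is $c$ if $U=T$, is $\pm c$ if $U\supsetneq T$, and is zero otherwise.

For $U\ne\emptyset$, write the coefficient of this monomial in $g$ as $1+e_U$. Parseval's identity gives $\sum_Ue_U^2\le C$. Put $\varepsilon=2^{-k^2-1}$. Call a set $T$ with $1\le|T|\le k$ *good* if $|e_U|\le\varepsilon$ for all nonempty $U\subseteq T$. At most $C/\varepsilon^2$ sets $U$ violate this inequality. For each $i\le k$, a fraction $1-O(1/d)$ of the sets of size $i$ are therefore good.

**A parity argument.** We claim that if $T$ is good and $n_T=0$, then $n_U\ge2$ for some nonempty $U\subsetneq T$.

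Suppose not. After passing to a minimal nonempty subset of $T$ with no rule, we may assume that $n_U=1$ for all nonempty $U\subsetneq T$. Let $c_U$ be the coefficient of that rule, and put $c_T=0$. For nonempty $U\subseteq T$,
$$c_U=1+e_U-\sum_{\emptyset\ne V\subsetneq U}\pm c_V.$$
The sum has $2^{|U|}-2$ terms, an even number. By induction, $c_U$ is within $2^{k|U|}\varepsilon\le1/2$ of an odd integer. This contradicts $c_T=0$ and proves the claim. In particular, every good singleton has $n_T\ge1$.

**The cost.** If $|U|\le k$ and $d$ is large, a second rule of type $U$ costs
$$a(d-|U|)\ge\theta\Sigma(d-|U|)\ge\theta\sum_{T\supsetneq U,\ |T|\le k}a(d-|T|).$$
By the claim, the second rules together pay at least $\theta a(d-|T|)$ for each good $T$ with $n_T=0$. Every other good $T$ has a first rule of cost $a(d-|T|)$. Hence
$$a(d)\ge\mathrm{cost}(g)\ge(1-o(1))\big\{\theta\Sigma(d)+(1-\theta)\,d\,a(d-1)\big\}.$$
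Together with (6), this proves (7).

**Conclusion.** Iterating (7) gives $\liminf_d a(d)/\Sigma(d)\ge1$ for every $k$. Given $t>\log2$, choose $k$ and $\theta<1$ such that $\theta\sum_{i=1}^kt^i/i!\ge1$. For large $d$,
$$b(d)t^d\ge\theta\sum_{i=1}^k\frac{t^i}{i!}\,b(d-i)t^{d-i}\ge\min_{1\le i\le k}b(d-i)t^{d-i}.$$
Thus $b(d)t^d$ is bounded away from zero. Letting $t\downarrow\log2$ completes the proof. ∎

### A.4 Proof of Proposition 1

Consider a list of rules $R_i$ with a common feature set $S$ and total depth $L$. Associate with it the span $V$ of the functions $\Delta_SR_i$, which has dimension at most $L$. There are at most $2np$ distinct conditions, and hence at most $(4np)^L$ such lists.

Let $P_V$ be the Euclidean projection onto $V$. We have $\Pr(\chi_L^2\ge t)\le2^{L/2}e^{-t/4}$. The probability that $\|P_V\boldsymbol\epsilon\|_2^2\ge2\lambda L$ for some list is therefore at most
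$$\sum_{L\ge1}\big(4\sqrt2\,np\,e^{-\lambda/(2\sigma^2)}\big)^L\le\delta.$$

Outside this event, let $g$ be any model with a spurious rule. Choose $S$ and $G$ as in §A.1, and let $L$ be the total depth of the rules in $G$. Put $h=\Delta_SG=g_S$. By (F3), $G-h$ is a combination of proper subsequences of those rules. Replacing $G$ with $G-h$ therefore lowers the cost by at least $L$. Since $f^*_S=0$, it changes the loss by
$$n\langle\boldsymbol\epsilon,h\rangle_n-\tfrac n2\|h\|_n^2\le\tfrac12\|P_V\boldsymbol\epsilon\|_2^2<\lambda L.$$
Hence $g$ is not a minimizer. ∎

## Appendix B: Proofs of the Results in Section 4

Say that a set $T$ is *reported* if it is contained in the feature set of a rule of $\widehat f$. Reporting an absent set means returning a spurious rule, by (F1). If a nonempty set $T$ is not reported, then $\widehat f_T=0$ by (F2), and the error includes $\|f^*_T\|_n^2$.

### B.1 Proof of Theorem 4

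**The example.** Divide the $KD$ features into blocks $B_1,\ldots,B_K$ of size $D$, and put $f^*=A\sum_kR_{B_k}$. Let $r=\lfloor(D+1)/(2-u)\rfloor$, a mode of the Binomial$(D,1/(2-u))$ distribution. Chebyshev's inequality shows that the mode has mass $\gtrsim D^{-1/2}$. Hence
$$\binom Dr(1-u)^{D-r}\gtrsim\frac{(2-u)^D}{\sqrt D},\qquad r\ge\frac D2,\qquad D-r\ge\frac{D-2}3.\tag{8}$$

Let $\mathcal A$ contain the $K\binom Dr$ sets of size $r$ that lie within a block. Write $(f,g)=n\langle f,g\rangle_n/\sigma^2$. For a number $b$ fixed below, choose $A$ so that $(\Delta_Tf^*,\Delta_Tf^*)=b^2$ for $T\in\mathcal A$. By (3),
$$(f^*_T,f^*_T)=b^2(1-u)^{D-r}.\tag{9}$$

Also, $(\Delta_Tf^*,\Delta_{T'}f^*)$ equals $b^2u^{|T'\setminus T|}$ if $T$ and $T'$ share a block, and it is zero otherwise. Its average over uniform $T'\in\mathcal A$ does not depend on $T$; call this average $\kappa b^2$. Convex functions of a sample sum have no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Therefore
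$$\kappa\le\frac1K\Big(1-(1-u)\frac{D-r}D\Big)^r\le\frac{e^{-(D-2)/12}}K.\tag{10}$$

**Deleting interactions.** For a list $\omega=(T_1,\ldots,T_\ell)$ from $\mathcal A$, let $h_\omega$ be the sum of $f^*_S$ over all $S$ containing some $T_i$. Every $T_i$ is absent from $f^*-h_\omega$. Let $P_\ell$ be the law of the data when the $T_i$ are independent and uniform and the regression function is $f^*-h_\omega$. Thus $P_0$ is the law under $f^*$.

We use the second-moment method for mixtures (Ingster and Suslina, 2003). For an independent copy $\omega'$ of $\omega$,
$$1+\chi^2(P_\ell,P_0)=\mathbb E\,e^{(h_\omega,h_{\omega'})},\qquad(h_\omega,h_{\omega'})\le\sum_{j=1}^\ell(h_\omega,\Delta_{T'_j}f^*).$$
The inequality holds because each inner product is a sum of squared norms of components of $f^*$. Given $\omega$, the terms on the right are independent, lie in $[0,b^2]$, and have mean at most $\ell\kappa b^2$. Since $e^x\le1+xe^{b^2}/b^2$ on $[0,b^2]$,
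$$1+\chi^2(P_\ell,P_0)\le\exp\big(\ell^2\kappa e^{b^2}\big).\tag{11}$$

**Few sets are reported.** Let $\phi$ be the expected fraction of $\mathcal A$ reported under $P_0$. Draw $T_1,\ldots,T_s$ independently and uniformly. Under the joint law $Q$, generate the data after deleting $T_1,\ldots,T_{s-1}$. Under $Q'$, delete all $s$ sets. Let $\mathcal E_i$ be the event that $T_i$ is reported and no $T_j$ with $j\neq i$ is reported.

Under $Q'$, the events $\mathcal E_i$ are disjoint and equally likely, and each entails a spurious rule. Hence $Q'(\mathcal E_s)\le\delta/s$. Given the sets, the regression functions under $Q$ and $Q'$ differ by a sum of components of $\Delta_{T_s}f^*$. The second moment of $dQ/dQ'$ under $Q'$ is thus at most $e^{b^2}$, and Cauchy–Schwarz gives
$$Q(\mathcal E_s)\le\sqrt{\delta e^{b^2}/s}.\tag{12}$$

If $s=1$, then $Q(\mathcal E_s)=\phi$. In general, $T_s$ is independent of the data under $Q$, so faithfulness gives
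$$Q(\mathcal E_s)\ge\phi-\mathrm{TV}(P_{s-1},P_0)-\delta.\tag{13}$$

We now choose $b$ and $s$.

- If $\kappa\ge\delta^{10}$, take $s=1$ and $e^{b^2}=\delta^{-1/4}$. Then (12) gives $\phi\le\delta^{3/8}<1/3$.
- If $\kappa<\delta^{10}$, take $s=\lceil\kappa^{-1/4}\rceil$ and $e^{b^2}=\kappa^{-1/4}$. For $\ell=s-1$, the exponent in (11) is at most $\kappa^{1/4}<0.001$. The total variation distance is therefore below $0.02$. Now (12) and (13) give $\phi\le\sqrt\delta+0.02+\delta<1/3$.

In both cases, (10) yields $b^2\gtrsim\log(1/(\kappa\delta))\gtrsim\log(K2^D/\delta)$.

By Markov's inequality, with probability at least $1/2$, at least a third of $\mathcal A$ is not reported. On this event, (9) gives
$$\|\widehat f-f^*\|_n^2\ge\frac{\sigma^2b^2}{3n}K\binom Dr(1-u)^{D-r},$$
and (8) proves the first bound. If $u\le1/D$, then $(2-u)^D\ge2^{D-1}$, which proves the second. Remark 1 follows by always making the first choice of $b$ and $s$. ∎

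### B.2 Proof of Theorem 5

By (F3), each $\widehat g_S$ is a combination of rules with feature sets inside $S$. Each of these is obtained from a rule of $\widehat g$ by deleting all conditions on some features. There are at most $K2^D$ such rules.

The vectors $\mathbf y'$ and $\mathbf y''$ are independent, each with covariance $2\sigma^2I_n$. Condition on $\mathbf y'$. Since $|\mathcal F|\le K2^D$, the Gaussian tail bound shows that, with probability at least $1-\delta$,
$$|\langle\mathbf y''-f^*,h_T\rangle_n|\le\tau\|h_T\|_n\qquad\text{for all }T\in\mathcal F.$$
We work on this event.

If $T$ is certified, then $\langle f^*,h_T\rangle_n>0$, so $f^*_S\ne0$ for some $S\supseteq T$. No nonempty subset of $T$ is then absent. Hence no returned rule is spurious.

In each chain, the discarded sets form a final segment. Let $\mathcal M$ contain the least elements of the nonempty segments. Then $\widehat f=\widehat g-\sum_{T\in\mathcal M}h_T$. These functions $h_T$ are orthogonal because the chains are disjoint, and $\langle\widehat g,h_T\rangle_n=\|h_T\|_n^2$. Thus
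$$\|\widehat f-f^*\|_n^2-\|\widehat g-f^*\|_n^2=\sum_{T\in\mathcal M}\big(2\langle f^*,h_T\rangle_n-\|h_T\|_n^2\big).$$
No $T\in\mathcal M$ is certified, so $\langle f^*,h_T\rangle_n\le2\tau\|h_T\|_n$. Each summand is therefore at most $4\tau^2$. Finally, $|\mathcal M|\le K\binom D{\lfloor D/2\rfloor}$. ∎

### B.3 Proof of Proposition 2

Fix $T\subseteq[D]$ of size $r$, and put $h=\Delta_Tf^*$. Then $|h|\le1$, and (3) gives $n\|h\|^2=nD^{-r}(1-1/D)^D\le1/e$. The set $T$ is absent from $f^*-h$, which is bounded by two.

Under $f^*-h$, the likelihood ratio of $f^*$ to $f^*-h$ has second moment
$$\big(\mathbb E\,e^{h(\mathbf x)^2}\big)^n\le\exp\big((e-1)n\|h\|^2\big)<2.$$
By Cauchy–Schwarz, $T$ is reported under $f^*$ with probability at most $\sqrt{2/20}<1/3$.

With probability at least $1/2$, at least a third of these sets are therefore not reported. By (3), the error is then at least
$$\frac13\binom DrD^{-r}(1-1/D)^{2D}\ge\frac{r^{-r}}{48}.\qquad∎$$
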